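# Streaming algorithm for balancing gain and cost on the integer lattice when only the profit is observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streaming algorithms for a gain $g$ minus a linear cost $c$ compare each marginal gain with a multiple of the cost, so they must see $g$ and $c$ separately. We ask what is possible when only the profit $g-c$ can be evaluated and each element comes with an upper bound on its cost. For monotone $\alpha$-weakly DR-submodular gains under a cardinality constraint $k$ on the integer lattice, we determine the optimal one-pass guarantee. A deterministic algorithm attains it with $O(k\log k)$ memory. For submodular gains it needs no information about the costs and has bicriteria ratio $(1/2-\varepsilon,1)$, improving the ratio $(0.382,1)$ obtained with known costs. For every $\alpha<1$, no constant ratio is possible without the upper bounds, and we find the exact loss caused by loose ones.

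**Keywords:** Integer lattice; Streaming algorithm; Bicriteria approximation; Weak submodularity; Hidden cost

## 1. Introduction

In a team formation problem, one selects members whose skills bring a gain and who must be paid. Nikolakaki et al. [1] model this as the maximization of $g-c$, where $g$ is monotone submodular and $c$ is nonnegative and linear. An algorithm has *bicriteria ratio* $(\rho,r)$ if its profit is at least $\rho g(\boldsymbol x^*)-r c(\boldsymbol x^*)$ for every feasible $\boldsymbol x^*$. Offline, the ratio $(1-1/e,1)$ is achievable [2, 3], and Harshaw et al. [4] treat weakly submodular gains. In one pass under a cardinality constraint, the best ratio we know of has $\rho=(3-\sqrt5)/2\approx0.382$ and $r=1$ [1, 5]. Kazemi et al. [5] conjectured that their trade-off between gain and cost is optimal. Even without costs, small memory forces $\rho\le1/2$ [6].

When a skill can be hired several times, the solution is a vector on the integer lattice. Soma and Yoshida [7] gave threshold algorithms for DR-submodular functions there, and Kuhnle et al. [8] allowed returns to diminish only up to a factor $\alpha$. Tan [9] combined these settings in the streaming problem

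$$
\text{maximize } f(\boldsymbol x)=g(\boldsymbol x)-c(\boldsymbol x)\quad\text{s.t.}\quad \boldsymbol x\le\boldsymbol b,\quad \boldsymbol x(E)\le k. \tag{1}
$$

That paper treats a submodular model $G-C$ and a weakly submodular model $\alpha G-C$ by parallel arguments. Its ratios involve the size $\nu k$ of the output and the size $\mu k$ of the part of the optimum that is missed. Both are known only after the run. We use none of its results.

All these algorithms for $g-c$ read the costs. We ask: **does a streaming algorithm need to see gain and cost separately, and is the answer the same in the two models?**

The question matters because the split is often unavailable. Every normalized DR-submodular function on a finite box is a monotone gain minus a linear cost (see [10] for sets). The log-determinant of a positive definite kernel is an example. However, the cost of an element is defined through its marginal value on top of all other elements, including those that have not yet arrived. The one-pass algorithms for non-monotone objectives [11, 12] require nonnegative values. Chen and Kuhnle [13] allow negative values, but work offline and their bounds depend on curvature.

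We let the algorithm query only $f$. When $\alpha<1$, it also receives a *ceiling* $\bar c(e)\ge c(e)$ with each element. Theorem 1 gives a one-pass algorithm whose guarantee includes

$$
f(\boldsymbol x)\ge\frac{\alpha}{1+\alpha}\,g(\boldsymbol x^*)-c(\boldsymbol x^*)-\frac{\alpha(1-\alpha)}{1+\alpha}\bigl(\bar c(\boldsymbol x^*)-c(\boldsymbol x^*)\bigr)-\varepsilon g(\boldsymbol x^*). \tag{2}
$$

Theorem 2 shows that its full guarantee is optimal for all values of $\alpha$, $g(\boldsymbol x^*)$, $c(\boldsymbol x^*)$ and $\bar c(\boldsymbol x^*)$, among algorithms that query only stored elements. So the two models behave differently. In $G-C$, hiding the costs loses nothing, and we also disprove the conjecture of [5]. In $\alpha G-C$, hiding them entirely rules out every constant ratio.

Several tools are borrowed:

- Cost-scaled thresholds come from [1, 5], and guessing the scale of the optimum from [14].
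- Keeping disjoint solutions and post-processing their union comes from Alaluf et al. [11]. Lemma 2 extends the averaging lemma of Buchbinder et al. [15] to negative values.
- Grouping copies into packets follows Ene and Nguyen [16].
- Prices derived from a potential are standard in online packing. A price depending on time and on the number of selections is used for random arrival order in [17].
- The hard instance builds on the coverage functions of Feldman et al. [6], in a stored-element model like that of [18].

The new ingredients are a computable substitute for the cost, a price driven by a running estimate of $\nu-\mu$, and decoy elements whose harm is concealed by their costs.

Section 2 gives the definitions. Section 3 presents the algorithm, the matching bound and the consequences for the two models. Section 4 concludes.

## 2. Preliminaries

Let $E$ have $n$ elements, let $\chi_e$ be the unit vector of $e$, and let $\boldsymbol B=\{\boldsymbol x\in\mathbb N^E:\boldsymbol x\le\boldsymbol b\}$, where $1\le\boldsymbol b(e)\le\infty$. Write $\boldsymbol x(E)=\sum_e\boldsymbol x(e)$ and $f(\boldsymbol x\mid\boldsymbol y)=f(\boldsymbol x+\boldsymbol y)-f(\boldsymbol y)$. For sets, $f(T\mid A)=f(T\cup A)-f(A)$.

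**Definition 1** ([8]). Let $0<\alpha\le1$. A monotone function $g$ on $\boldsymbol B$ is *$\alpha$-weakly DR-submodular* if $g(\chi_e\mid\boldsymbol x)\ge\alpha g(\chi_e\mid\boldsymbol y)$ whenever $\boldsymbol x\le\boldsymbol y$ and $\boldsymbol y+\chi_e\in\boldsymbol B$. The case $\alpha=1$ is DR-submodularity.

**Definition 2.** In the *profit model*, the algorithm knows $k$ and $\alpha$. Each element $e$ arrives once, in adversarial order, with $\boldsymbol b(e)$ and, if $\alpha<1$, with $\bar c(e)$. The algorithm may query $f$ at any vector of $\boldsymbol B$ supported on the elements it holds, even above the budget. Its output must be feasible and supported on held elements. Discarded elements cannot be recovered.

A *split* is a representation $f=g-c$ with $g(\boldsymbol 0)=0$, with $g$ as in Definition 1, and with $c$ nonnegative and linear. If $\alpha<1$, we also require $c\le\bar c$. We assume that a split exists, and put

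$$d=(1-\alpha)(\bar c-c).$$

When $\alpha=1$, the terms $d$ and $(1-\alpha)\bar c$ are zero.

**Definition 3.** For $G,C,D\ge0$, let

$$
V_\alpha(G,C,D)=\max_{0\le\lambda\le1}\ \frac{\alpha\lambda}{1+\alpha\lambda}\Bigl(G-\frac C\alpha-\lambda(C+D)\Bigr). \tag{3}
$$

The expression being maximized equals $\frac{\alpha\lambda}{1+\alpha\lambda}(G+D/\alpha)-\lambda(C+D)$. Hence

$$
V_\alpha(G,C,D)=
\begin{cases}
\frac{\alpha}{1+\alpha}(G-D)-C,&\text{if }(1+\alpha)^2(C+D)\le\alpha G+D,\\[3pt]
\frac1\alpha\max\bigl\{0,\sqrt{\alpha G+D}-\sqrt{C+D}\bigr\}^2,&\text{otherwise.}
\end{cases}
$$

## 3. Bicriteria Streaming Algorithms

### 3.1. Maximizing $G-C$ and $\alpha G-C$ from profit queries

Fix $\varepsilon$ such that $1/\varepsilon\ge4$ is an integer, and put

$$
H=\varepsilon^{-3},\qquad m=2\varepsilon^{-4},\qquad
\delta=\begin{cases}\varepsilon^5,&\alpha=1,\\ \varepsilon^5\alpha(1-\alpha),&\alpha<1.\end{cases}
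$$

We assume $k\ge1/\delta$ until the paragraph on small budgets.

**Packets.** When $e$ arrives, we cut $\min\{\boldsymbol b(e),k\}$ copies of it into packets. The size of each new packet is the smallest of three numbers: one plus the total size of the earlier packets of $e$, the number of copies left, and $\max\{1,\lfloor\delta k\rfloor\}$. This gives $O(\log k+1/\delta)$ packets. Each size is at most one plus the sum of the earlier sizes, so every feasible level of $e$ is a sum of packet sizes.

We regard $f,g,c,\bar c,d$ as functions of sets of packets, and write $\|S\|$ for the number of copies in $S$. Let $A\subseteq B$ and $T\cap B=\emptyset$. Adding copies one at a time gives $g(T\mid A)\ge\alpha g(T\mid B)\ge0$, that is,

$$
f(T\mid A)\ge\alpha f(T\mid B)-(1-\alpha)c(T),\qquad f(T\mid B)\ge-c(T). \tag{4}
$$

**Weights and prices.** In place of the cost of a packet $u\notin X$, the algorithm uses the *weight*

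$$
w_X(u)=\alpha\max\{0,-f(u\mid X)\}+(1-\alpha)\bar c(u).
$$

It has parameters $\lambda\in\{\varepsilon,2\varepsilon,\dots,1-2\varepsilon\}$ and $v>0$. It maintains several *runs*, each with disjoint sets $S_1,\dots,S_m$ and a fixed clock $h\in\{0,\dots,H\}$. The ratio $h/H$ guesses how much of the optimum has been missed so far. Define

$$
L_h(S)=\frac{\|S\|}{k}-\frac{\lambda h}{H},\qquad \Phi(x)=\frac{\max\{x,0\}^2}{\varepsilon^2}.
$$

In a run with clock $h$, the *price* of adding $u$ to $S$ is

$$
\pi(u,S)=\frac{\varepsilon v\|u\|}{k}+v\Phi\bigl(L_h(S\cup\{u\})\bigr)-v\Phi\bigl(L_h(S)\bigr).
$$

**Algorithm 1** (streaming from profit queries, with parameters $\lambda,v$).

1. Create one run with clock $0$ and empty sets.
2. A run with clock $h<H$ creates a *child*, with the same sets and weights and with clock $h+1$. It does so when it is itself created, and again whenever $\sum_if(S_i)$ has grown by at least $\delta v$ since its previous child.
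3. When a packet $u$ arrives, each run existing at that moment sets $X=\bigcup_iS_i$. If some $i$ satisfies
$$f(u\mid S_i)\ge\alpha\lambda w_X(u)+\pi(u,S_i),$$
the run adds $u$ to the first such $S_i$ and records $w(u)=w_X(u)$. If now $f(S_i)\ge v$, stop and return $S_i$.
4. After the stream, let $R$ be the union of all sets of all runs. Apply Algorithm 2 to every set that a run had at its creation, and return the best result.

**Algorithm 2** (completion of $S$ inside $R$).

1. Put $w'(u)=w_{R\setminus\{u\}}(u)$ for $u\in R$, and set $T=S$.
2. While some $u\in R\setminus T$ has positive *surplus* $f(u\mid T)-\alpha\lambda w'(u)$, add to $T$ the packet with the largest surplus per copy.
3. Return the most profitable set $T$ encountered with $\|T\|\le k$, including $S$.

For the analysis, fix a split and define the nonnegative linear function

$$K=\lambda(c+d)+\frac{1-\alpha}{\alpha}\,c.$$

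**Lemma 1.** *Let $u\notin X$.*

*(a) $0\le w_X(u)\le c(u)+d(u)$.*

*(b) If $A\subseteq X$, then $f(u\mid A)\ge-w_X(u)$.*

*(c) If $A\subseteq B$, $u\notin B$ and $f(u\mid A)\le\alpha\lambda w_X(u)+\tau$, then $f(u\mid B)\le K(u)+\tau/\alpha$.*

*Proof.* The second inequality in (4) gives $w_X(u)\le\alpha c(u)+(1-\alpha)\bar c(u)=c(u)+d(u)$. The first inequality in (4) gives (b), and together with (a) it gives (c). ∎

The next lemma shows that the weights account for almost all the harm that the selected packets can do to any other set.

**Lemma 2.** *At any time, the sets of a run satisfy, for every set $O$ of packets,*

$$
\frac1m\sum_i\bigl[f(S_i\cup O)+w(S_i)\bigr]\ge f(O)-\frac{g(O)}m.
$$

*Proof.* Let $X=\bigcup_iS_i$, and let $X_{<u}$ consist of its packets that arrived before $u$. The recorded weight of $u$ is $w_{X_{<u}}(u)$. Therefore

$$\alpha f(X)-(1-\alpha)c(X)=\sum_{u\in X}\bigl[\alpha f(u\mid X_{<u})-(1-\alpha)c(u)\bigr]\ge-w(X).$$

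Expand each $f(S_i\mid O)$ in arrival order and apply (4):

$$
\sum_if(S_i\mid O)\ge\sum_{u\in X\setminus O}\bigl[\alpha f(u\mid O\cup X_{<u})-(1-\alpha)c(u)\bigr]\ge\alpha f(X\mid O)-(1-\alpha)c(X).
$$

Since $f(X\cup O)\ge f(X)-c(O)$, we have $f(X\mid O)\ge f(X)-g(O)$. Thus $\sum_if(S_i\mid O)\ge-w(X)-g(O)$. ∎

**Lemma 3.** *Until Algorithm 1 stops, every set $S$ of a run with clock $h$ has $L_h(S)<\varepsilon$. If it stops in Step 3, its output is feasible and has profit at least $v$.*

*Proof.* The inequality $f(S)\ge v\Phi(L_h(S))$ holds initially. An acceptance preserves it by the choice of price, and raising the clock cannot increase its right side. Thus $f(S)<v$ implies $L_h(S)<\varepsilon$. A set returned in Step 3 therefore has size at most $(\lambda+\varepsilon+\delta)k\le k$. ∎

Now suppose that Algorithm 1 reaches Step 4. Let $O$ be a set of packets with $\|O\|\le k$ and $g(O)\le v$. Put $O_1=O\cap R$ and $O_2=O\setminus R$.

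**Lemma 4.** *Some run is created with sets $S_1,\dots,S_m$ such that $\|S_i\|\le\lambda\|O_2\|+\varepsilon k$ for all $i$, and*

$$
\frac1m\sum_i\bigl[f(O_2\mid S_i\cup O_1)+w(S_i)\bigr]\le K(O_2)+\frac1{\alpha\lambda}\Bigl(\frac1m\sum_if(S_i)+7\varepsilon v\Bigr). \tag{5}
$$

*Proof.* If $O_2=\emptyset$, take the initial run. Otherwise let $J=\lceil H\|O_2\|/k\rceil\le H$. List $O_2$ in arrival order. For $0\le h<J$, let $P_h$ consist of the packets at which the cumulative size lies in $(hk/H,(h+1)k/H]$. Since packets have size at most $\delta k\le k/H$, each $P_h$ is nonempty and $\|P_h\|\le(1/H+\delta)k$.

*Choice of the run.* Let $\rho_0$ be the initial run. Let $\rho_{h+1}$ be the last child that $\rho_h$ creates before the last packet of $P_h$ arrives. By induction, $\rho_h$ exists before the first packet of $P_h$ arrives. It rejects all of $P_h$, because $P_h\cap R=\emptyset$.

Let $A_i^h$ be the $i$-th set of $\rho_h$ at its creation, and take $S_i=A_i^J$. Lemma 3, applied to $\rho_{J-1}$, gives the size bound.

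Let $W_i^h$ consist of the packets that $\rho_h$ adds to its $i$-th set after creating $\rho_{h+1}$ and before the last packet of $P_h$ arrives. No child is created in this period, so Steps 2 and 3 give

$$
\sum_i\Bigl[\alpha\lambda w(W_i^h)+\frac{\varepsilon v\|W_i^h\|}{k}\Bigr]\le\sum_if(W_i^h\mid A_i^{h+1})<\delta v. \tag{6}
$$

All terms in these sums are nonnegative.

For $u\in P_h$, let $\pi_i(u)$ be the price at which the $i$-th set of $\rho_h$ rejected $u$. At that time the set was contained in $A_i^{h+1}\cup W_i^h$. By Lemma 1(c), every $B\supseteq A_i^{h+1}\cup W_i^h$ disjoint from $P_h$ satisfies

$$
f(P_h\mid B)\le K(P_h)+\frac1\alpha\sum_{u\in P_h}\pi_i(u). \tag{7}
$$

*The prices paid cover the prices refused.* Fix $i$. Put $\zeta_h=L_h(A_i^{h+1})<\varepsilon$ and $\theta_h=\Phi'(\zeta_h-\lambda/H)\le2/\varepsilon$. The packets in $A_i^{h+1}\setminus A_i^h$ have total price at least $v\Phi(\zeta_h)-v\Phi(L_h(A_i^h))$. Here $L_0(A_i^0)=0$, and $L_h(A_i^h)=\zeta_{h-1}-\lambda/H$ for $h\ge1$. Summing and using convexity gives

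$$
f(S_i)-\alpha\lambda w(S_i)\ge v\sum_{h<J}\bigl[\Phi(\zeta_h)-\Phi(\zeta_h-\lambda/H)\bigr]\ge\frac{\lambda v}{H}\sum_{h<J}\theta_h.
$$

By (6), $\|W_i^h\|\le\delta k/\varepsilon$. Since $\Phi'$ is nondecreasing and $2/\varepsilon^2$-Lipschitz, each $u\in P_h$ has

$$
\pi_i(u)\le\frac{v\|u\|}{k}\bigl(\varepsilon+\Phi'(\zeta_h+2\delta/\varepsilon)\bigr)\le\frac{v\|u\|}{k}(\theta_h+4\varepsilon).
$$

Using $\|P_h\|\le(1/H+\delta)k$, $\|O_2\|\le k$ and $2H\delta/\varepsilon\le2\varepsilon$, we obtain

$$
\sum_{u\in O_2}\pi_i(u)\le\frac vH\sum_{h<J}\theta_h+6\varepsilon v\le\frac{f(S_i)}{\lambda}-\alpha w(S_i)+6\varepsilon v. \tag{8}
$$

*Removing the sets $W_i^h$.* Put $B_i^h=S_i\cup O_1\cup P_0\cup\dots\cup P_{h-1}$, so that $f(O_2\mid S_i\cup O_1)=\sum_hf(P_h\mid B_i^h)$. We claim that

$$
\frac1m\sum_if(P_h\mid B_i^h)\le K(P_h)+\frac1{\alpha m}\sum_i\sum_{u\in P_h}\pi_i(u)+\frac{\varepsilon v}{\alpha\lambda H}. \tag{9}
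$$

Summing (9) over $h$ and applying (8) proves (5). To prove (9), abbreviate $A_i=A_i^{h+1}$, $W_i=W_i^h$, $B_i=B_i^h$ and $P=P_h$.

Suppose first that $\alpha<1$. Monotonicity of $g$ and Definition 1 give

$$
f(P\mid B_i)-f(P\mid B_i\cup W_i)\le g(W_i\mid B_i)\le\frac1\alpha\bigl(f(W_i\mid A_i)+c(W_i)\bigr).
$$

Since $c(W_i)\le w(W_i)/(1-\alpha)$, inequality (6) bounds this by

$$\frac{2\delta v}{\alpha^2(1-\alpha)\lambda}=\frac{2\varepsilon^5v}{\alpha\lambda}\le\frac{\varepsilon v}{\alpha\lambda H}.$$

Now (7) gives (9).

Suppose next that $\alpha=1$. Then $f$ is submodular, so

$$
f(P\mid B_i)\le f(P\mid A_i)=f(P\mid A_i\cup W_i)+f(W_i\mid A_i)-f(W_i\mid A_i\cup P).
$$

Let $X=\bigcup_iA_i$ and $Y=\bigcup_iW_i$. The definition of the recorded weights gives $f(Y\mid X)\ge-w(Y)$. By submodularity,

$$
\sum_if(W_i\mid A_i\cup P)\ge f(Y\mid X\cup P)\ge f(Y\mid X)-g(P\mid X)\ge-w(Y)-v.
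$$

By (6), the average of $f(P\mid B_i)-f(P\mid A_i\cup W_i)$ is therefore at most

$$\frac{\delta v+\delta v/\lambda+v}{m}\le\frac{2v}{\lambda m}=\frac{\varepsilon v}{\lambda H}.$$

Again (7) gives (9). ∎

**Lemma 5.** *For every $S\subseteq R$, Algorithm 2 encounters a set $T$ with $\|T\setminus S\|\le\lambda\|O_1\|+\delta k$ and*

$$
f(S\cup O_1)\le f(T)+\frac{f(T)-f(S)}{\alpha\lambda}+K(O_1). \tag{10}
$$

*Proof.* If $O_1=\emptyset$, take $T=S$. Otherwise let $T=S\cup Z$ be the first set encountered with $\|Z\|\ge\lambda\|O_1\|$, and let $\tau$ be the least surplus per copy among the selections in $Z$. If there is no such set, take the final $T$ and put $\tau=0$. In both cases

$$f(Z\mid S)-\alpha\lambda w'(Z)\ge\tau\lambda\|O_1\|.$$

Each $u\in O_1\setminus T$ had surplus at most $\tau\|u\|$ with respect to some subset of $T$. Lemma 1(c) gives $f(O_1\mid T)\le K(O_1)+\tau\|O_1\|/\alpha$. All the packets involved lie in $R$, so Lemma 1(b) gives $f(S\cup O_1)\le f(T\cup O_1)+w'(Z)$. Combining these three inequalities cancels $w'(Z)$ and yields (10). ∎

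**Small budgets.** If $k<1/\delta$, packets are single copies, and we replace Steps 1–3 of Algorithm 1 by exhaustive branching. A run now has fixed prices $\tau_1,\dots,\tau_m$, each either $\infty$ or a positive multiple of $\varepsilon v/k$ that is at most $v/\alpha$. Initially there is one run with empty sets for each price vector.

A run waits for a packet $u$ such that $\|S_i\|<k$ and $f(u\mid S_i)\ge\alpha\lambda w_X(u)+\tau_i$ for some $i$. It adds $u$ to the first such set and records its weight. It is then replaced by copies of itself, one for each price vector. The depth of branching is at most $mk$, so the number of runs depends only on $\varepsilon$ and $\alpha$. Lemma 2 still applies.

**Lemma 6.** *In this version, some run is created with sets satisfying (5) and $\|S_i\|\le\|O_2\|$. Moreover, (10) holds for an encountered set $T$ with $\|T\setminus S\|\le\|O_1\|$.*

*Proof.* Consider the packets $o\in O_2$ in arrival order, following a sequence of runs. For each $o$, begin with all indices open. In the current state put $\sigma_i=f(o\mid S_i)-\alpha\lambda w_X(o)$, which is at most $g(o)/\alpha\le v/\alpha$. Close every index with $\sigma_i<\varepsilon v/k$.

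If open indices remain, follow the copy whose price is $\sigma_i$ rounded down at each open index and $\infty$ elsewhere. This copy would accept $o$. As $o\notin R$, it accepts an earlier packet into an open $S_i$. Close that index and repeat.

Each set receives at most one packet for each $o$. When $i$ closes, $\sigma_i$ exceeds the price paid, taken as zero if nothing is added, by at most $\varepsilon v/k$. Lemma 1(c) therefore gives

$$
f(O_2\mid S_i\cup O_1)\le K(O_2)+\frac{f(S_i)-\alpha\lambda w(S_i)+\varepsilon v}{\alpha}.
$$

This implies (5), since $\lambda\le1$ and $f(S_i)\ge\alpha\lambda w(S_i)$. In the proof of Lemma 5 we now have $\|Z\|\le\lceil\lambda\|O_1\|\rceil\le\|O_1\|$. ∎

**Theorem 1.** *There is a deterministic one-pass algorithm in the profit model whose feasible output $\boldsymbol x$ satisfies*

$$
f(\boldsymbol x)\ge V_\alpha\bigl(g(\boldsymbol x^*),c(\boldsymbol x^*),d(\boldsymbol x^*)\bigr)-17\varepsilon\, g(\boldsymbol x^*)
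$$

*simultaneously for every split and every feasible $\boldsymbol x^*$. For fixed $\alpha$ and $\varepsilon$, it stores $O(k\log 2k)$ elements and numbers, makes $O(\log^2 2k)$ queries per arriving element, and runs in time polynomial in $n$ and $\log k$.*

*Proof.* Run Algorithm 1 for all allowed $\lambda$ and all $v\in2^{\mathbb Z}$, and return the best result or $\boldsymbol 0$. We explain below how to do this with bounded memory.

Represent $\boldsymbol x^*$ by a set $O$ of packets, and let $\lambda^*$ attain the maximum in (3). If this maximum is zero or $\lambda^*<\varepsilon$, the vector $\boldsymbol 0$ suffices. Otherwise choose $v$ with $g(O)\le v<2g(O)$, and the largest allowed $\lambda\le\lambda^*$. Then $\lambda^*-\lambda\le2\varepsilon$. Since $\alpha\lambda/(1+\alpha\lambda)$ is $1$-Lipschitz in $\lambda$, this rounding loses at most $2\varepsilon g(O)$ in (3).

If this copy stops in Step 3, its profit is at least $v\ge g(O)\ge V_\alpha$. Otherwise take the sets $S_i$ of Lemma 4 and their completions $T_i$ from Lemma 5. They satisfy $\|T_i\|\le(\lambda+\varepsilon+\delta)k\le k$. For small budgets, use Lemma 6, which gives $\|T_i\|\le\|O\|\le k$. Adding (5) to the average of (10) and applying Lemma 2 gives

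$$
f(O)-\frac{g(O)}m\le\Bigl(1+\frac1{\alpha\lambda}\Bigr)\frac1m\sum_if(T_i)+K(O)+\frac{7\varepsilon v}{\alpha\lambda}.
$$

Now $f(O)-K(O)=g(O)-c(O)/\alpha-\lambda(c(O)+d(O))$. Hence some $T_i$ attains the expression in (3) up to $g(O)/m+7\varepsilon v\le15\varepsilon g(O)$. This proves the guarantee.

For the resource bounds, keep the packet with the largest ratio $\theta=f(u)/\|u\|$ seen so far as an additional candidate. A copy with $v>k\theta/\varepsilon$ has accepted nothing, so it need not be stored yet. A copy with $v\le\theta$ can be deleted, because the additional candidate has profit at least $v$. Thus $O(\log(k/\varepsilon))$ values of $v$ are active at once.

For $k\ge1/\delta$, a run has at most $1+m/\delta$ children, so each copy has at most $(2+m/\delta)^H$ runs. For smaller $k$, the number of runs is also a constant. Each run stores at most $mk$ packets and makes $O(m)$ queries per packet. Each call to Algorithm 2 makes $O(|R|^2)$ queries, where the number $|R|$ of stored packets is $O(n\log2k)$. ∎

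Taking $\lambda=1$ in (3) and rescaling $\varepsilon$ gives (2).

### 3.2. Optimality of the guarantee

Fix $\alpha$, $G>0$ and $0\le C\le\bar C$. Put $D=(1-\alpha)(\bar C-C)$ and $\Omega=G+D/\alpha$. Let $\lambda$ maximize the concave function

$$\psi(x)=\frac{\alpha x}{1+\alpha x}\,\Omega-x(C+D)$$

on $[0,1]$. Then $\psi(\lambda)=V_\alpha(G,C,D)$. With $\beta=\alpha\lambda/(1+\alpha\lambda)\le1/2$, we have $\psi'(\lambda)=\alpha(1-\beta)^2\Omega-C-D$. Moreover,

$$\alpha(1-\beta)\Omega\ge D. \tag{11}$$

For $\lambda>0$ this follows from $\psi'(\lambda)\ge0$, and for $\lambda=0$ from the definition of $\Omega$.

**The instance.** Let $p\ge2$, $\ell=p^2$ and $k=p\ell$. The stream has $p$ rounds of $N\ge\ell$ elements, each available in one copy, so $n=pN$. In each round, a uniformly random set of $\ell$ elements is *good*, and the others are *decoys*. Good elements cost $C/k$, decoys cost $\bar C/k$, and every ceiling is $\bar C/k$. Let $\boldsymbol x^*$ consist of the $k$ good elements.

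Starting from $\Omega_1=\Omega$, define for $1\le j\le p$

$$
\omega_j=\frac{(1-\beta)\Omega_j}{p-j+1},\qquad \Omega_{j+1}=\Omega_j-\omega_j,\qquad a_j=\frac{\alpha\omega_j}{\ell},
$$

$$
\kappa_j=\frac{a_j}{\Omega_j}=\frac{\alpha(1-\beta)}{\ell(p-j+1)},\qquad \gamma_j=-\ln(1-\kappa_j).
$$

Also put $\xi=D/(k(1+8/p))$. Since $\omega_{j+1}/\omega_j=1+\beta/(p-j)$, the sequence $a_j$ is nondecreasing, and so is $\gamma_j$. By (11), $a_1\ge\xi$.

For a set $S$ with $s_j$ decoys and $z_j$ good elements in round $j$, let

$$
t_0=0,\qquad t_j=\min\{t_{j-1}+\gamma_js_j,\ \ln(a_j/\xi)\},\qquad q_j(s_1,\dots,s_j)=a_je^{-t_j}-\xi.
$$

The cap $\ln(a_j/\xi)$ is infinite if $\xi=0$. Put $\Psi(0)=0$ and $\Psi(z)=1+(z-1)/\alpha$ for $z\ge1$. The profit is $f(S)=F(s,z)-C|S|/k$, where

$$
F(s,z)=\sum_{j=1}^p\Bigl[\,\sum_{i=0}^{s_j-1}q_j(s_1,\dots,s_{j-1},i)+\Psi(z_j)\,q_j(s_1,\dots,s_j)\Bigr].
$$

Thus decoys reduce the value of later elements, and the cap keeps the marginal gains of good elements nonnegative. Within the current round, a single good element has the same value as one more decoy.

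The caps are nonnegative and nondecreasing. Hence $\sigma_j=(t_j-t_{j-1})/\gamma_j$ lies in $[0,s_j]$. Put $\sigma=\sum_j\sigma_j$ and

$$
\Gamma(s,z)=\sum_j\bigl(\omega_j-a_j\Psi(z_j)\bigr)(1-e^{-t_j})+\Omega_{p+1}(1-e^{-t_p}).
$$

Its coefficients are nonnegative, since $\Psi(z_j)\le\ell/\alpha$.

**Lemma 7.** *There is a function $r(s)$ with $|r(s)|\le2\xi/p$ such that*

$$
F(s,z)=\Gamma(s,z)+\sum_j\Psi(z_j)(a_j-\xi)-\xi\sigma+r(s). \tag{12}
$$

*Proof.* Add the decoys of round $j$ one at a time. For a step that moves $t_j$ from $t$ to $t'$, compare the term $a_je^{-t}-\xi$ of $F$ with

$$\Omega_j(e^{-t}-e^{-t'})-\xi(t'-t)/\gamma_j.$$

They are equal if $t'=t+\gamma_j$, and both vanish if $t$ is already at the cap. At most one other step occurs in the round. It reaches the cap, with $t'-t=\theta\gamma_j$ for some $0<\theta<1$. The two quantities are then

$$\xi(e^{\theta\gamma_j}-1)\qquad\text{and}\qquad\xi\bigl[(e^{\theta\gamma_j}-1)/\kappa_j-\theta\bigr].$$

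Using $\theta\kappa_j\le e^{\theta\gamma_j}-1\le\theta\kappa_j/(1-\kappa_j)$, both lie between $0$ and $\xi\kappa_j/(1-\kappa_j)\le2\xi/\ell$.

Up to an error of $2\xi p/\ell=2\xi/p$, the decoy terms of $F$ therefore sum to $\sum_j\Omega_j(e^{-t_{j-1}}-e^{-t_j})-\xi\sigma$. Summation by parts turns this into $\Gamma(s,0)-\xi\sigma$. Adding the terms $\Psi(z_j)q_j$ gives (12). ∎

**Lemma 8.** *The gain $g=f+c$ is normalized, monotone and $\alpha$-weakly DR-submodular.*

*Proof.* We have $g=F+\Delta\sum_js_j$, where $\Delta=(\bar C-C)/k$. Clearly $g(\emptyset)=0$. The marginal gain of a good element of round $j$ is $q_j$ or $q_j/\alpha$. Since $q_j$ is nonnegative and nonincreasing in $s$, this marginal is nonnegative and satisfies Definition 1.

Now consider a decoy of round $i$. Monotone DR-submodularity is preserved by adding a nonnegative linear function and by applying a nondecreasing concave function. By induction, $t_j$ and $1-e^{-t_j}$ are monotone and DR-submodular in $s$. So the decoy's marginal in $\Gamma$ is nonnegative and nonincreasing in $(s,z)$.

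With the convention $1/\gamma_{p+1}=0$, we can write $\sigma=\sum_jt_j(1/\gamma_j-1/\gamma_{j+1})$, with nonnegative coefficients. The decoy increases each $t_j$ with $j\ge i$ by an amount in $[0,\gamma_i]$ and leaves the others unchanged. Hence it increases $\sigma$ by an amount in $[0,1]$.

By (12), the rest of its marginal gain lies in

$$\bigl[\Delta-\xi(1+4/p),\ \Delta+4\xi/p\bigr].$$

Since $\xi(1+8/p)=(1-\alpha)\Delta$, the lower endpoint equals $\alpha\Delta+4\xi/p$. This is nonnegative and at least $\alpha$ times the upper endpoint. Both parts of the marginal therefore satisfy Definition 1. ∎

**Lemma 9.** *As $p\to\infty$, uniformly in $N$:*

*(a) $g(\boldsymbol x^*)\to G$;*

*(b) every set has profit at most $\Omega+o(1)$;*

*(c) every set of at most $k$ decoys has profit at most $V_\alpha(G,C,D)+o(1)$.*

*Proof.* We have $\Omega_{p+1}=\Omega\prod_{i=1}^p(1-(1-\beta)/i)\to0$. Hence

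$$g(\boldsymbol x^*)=\Psi(\ell)\sum_j(a_j-\xi)\to\Omega-D/\alpha=G.$$

Part (b) follows from (12), by bounding each $1-e^{-t_j}$ by $1$.

For (c), the inequality $e^x\ge1+x$ gives

$$\omega_j(1-e^{-t_j})\le\omega_j-\omega_1-\omega_1\ln(\omega_j/\omega_1)+\omega_1t_j.$$

We also have $p\omega_1=(1-\beta)\Omega$ and

$$
\sum_j\ln\frac{\omega_j}{\omega_1}=\sum_{i=1}^{p-1}i\ln\Bigl(1+\frac\beta i\Bigr)=(\beta+o(1))p.
$$

Finally, $\gamma_i\le\kappa_i\ell/(\ell-1)$ gives

$$
\sum_jt_j=\sum_i(p-i+1)\gamma_i\sigma_i\le\frac{\alpha(1-\beta)}{\ell-1}\,\sigma.
$$

Put $x=\sigma/k$, which lies in $[0,1]$ because $\sigma\le|S|\le k$. The estimates above yield $\Gamma(s,0)\le\beta^2\Omega+\alpha(1-\beta)^2\Omega x+o(1)$. By (12),

$$
f(S)\le\beta^2\Omega+\bigl(\alpha(1-\beta)^2\Omega-C-D\bigr)x+o(1)=\psi(\lambda)+\psi'(\lambda)(x-\lambda)+o(1).
$$

Since $\lambda$ maximizes $\psi$ on $[0,1]$, we have $\psi'(\lambda)(x-\lambda)\le0$. ∎

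**Theorem 2.** *Let $\eta>0$ and let $p$ be sufficiently large. The instances above satisfy $|g(\boldsymbol x^*)-G|\le\eta$, $c(\boldsymbol x^*)=C$ and $\bar c(\boldsymbol x^*)=\bar C$. Every randomized one-pass algorithm in the profit model that holds at most $M$ elements at a time has expected profit at most*

$$
V_\alpha(G,C,D)+\eta+\frac{2(\Omega+\eta)Mk^2}{n}.
$$

*This holds with unlimited computation, queries and auxiliary memory. Thus the guarantee $V_\alpha$ cannot be improved for large $k$ with $M=o(n/k^2)$.*

*Proof.* Fix the random bits of the algorithm, and run it on the function that treats every element as a decoy. This execution does not depend on the good sets. Call the good sets *exposed* if, for some $j$, this execution holds two good elements of round $j$ at once during that round, or retains one at the end of that round.

At most $NM$ pairs are held together during a round, and at most $M$ elements are retained at its end. The probability of exposure is therefore at most

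$$p\Bigl(NM\frac{\ell^2}{N^2}+\frac{M\ell}{N}\Bigr)\le\frac{2Mk^2}{n}.$$

Without exposure, each query made in round $j$ contains no good element of an earlier round and at most one of round $j$. It contains nothing from later rounds. Since $\Psi(1)=1$, its true value equals the all-decoy value. By induction, the true execution coincides with the all-decoy execution, and it outputs only decoys. Apply Lemma 9(c) in this case and Lemma 9(b) otherwise, and average over the random bits. ∎

### 3.3. The two models compared

**Corollary 1** (the model $G-C$). *For $\alpha=1$, without any information about the costs, one pass achieves the ratio $(1/2-\varepsilon,1)$.*

*In particular, let $f$ be any DR-submodular function on a finite box with $f(\boldsymbol 0)=0$, possibly negative. Put $c^\circ(e)=\max\{0,-f(\chi_e\mid\boldsymbol b-\chi_e)\}$. One pass finds a feasible $\boldsymbol x$ such that*

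$$
f(\boldsymbol x)\ge\bigl(\tfrac12-\varepsilon\bigr)f(\boldsymbol x^*)-\bigl(\tfrac12+\varepsilon\bigr)c^\circ(\boldsymbol x^*)\qquad\text{for every feasible }\boldsymbol x^*.
$$

*Proof.* Take $\lambda=1$ in Theorem 1 and rescale $\varepsilon$. For the second statement, $f+c^\circ$ is monotone and DR-submodular, so $(f+c^\circ,c^\circ)$ is a split. ∎

Theorem 2 with $\bar C=C$ shows that knowing the costs would not improve the guarantee $V_1$. The bound conjectured to be optimal in [5] is $(G-\sqrt{2GC-C^2})/2$, where $G$ and $C$ are the gain and cost of the optimum. At $C=G/4$ this is about $0.169G$, whereas $V_1(G,C,0)=G/4$.

Corollary 1 also gives the approximation ratio $1/2-\varepsilon$ in polynomial time whenever the elements of an optimum never have negative marginals, however negative $f$ is elsewhere. For general nonnegative submodular functions, the optimal one-pass ratio with polynomially many queries is $4/9$ [12].

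**Corollary 2** (the model $\alpha G-C$). *Let $\alpha<1$. With exact costs, one pass achieves the ratio $(\alpha/(1+\alpha)-\varepsilon,1)$. Without ceilings, no one-pass algorithm holding $o(n/k^2)$ elements achieves a ratio $(\rho,r)$ with constants $\rho>0$ and $r\ge0$.*

*Proof.* The first statement is (2) with $\bar c=c$. For the second, apply Theorem 2 with $G=1$, $C=0$ and $\bar C$ large. By (3),

$$V_\alpha(1,0,D)\le\max_\lambda\alpha\lambda(1-\lambda D)\le\frac{\alpha}{4D}.$$

This is below $\rho$ once $D=(1-\alpha)\bar C$ is large enough. ∎

## 4. Conclusions

We determined the optimal one-pass guarantee for balancing gain and cost on the integer lattice from profit queries. Ignorance of the costs enters only through $(1-\alpha)(\bar c-c)$, evaluated at the solution we compete with. It has no effect for submodular gains, and it can destroy every constant guarantee as soon as $\alpha<1$.

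Two questions remain. Our memory bound is near-linear in $k$, but its constant is exponential in $\mathrm{poly}(1/\varepsilon)$, and we do not know whether polynomial dependence is possible. Also, Theorem 2 assumes that discarded elements cannot be queried, and we have not determined the optimal guarantee when they can.
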